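\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\setV}{\mathcal{V}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\newcommand{\Kone}{\textbf{(K1)}}
\newcommand{\Ktwo}{\textbf{(K2)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Convergence of DCA: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
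The Difference-of-Convex Algorithm (DCA) minimizes a difference $g-h$ of convex functions by solving a sequence of convex problems. Niu proved that its bounded trajectories converge, with or without convex constraints, when the objective is continuous on its domain and has the Kurdyka--{\L}ojasiewicz (KL) property, one component is strongly convex, and $\nabla h$ is locally Lipschitz. We give a shorter proof. Since the KL inequality is local, the usual proofs must show that it applies to all late iterates, either by making it uniform over the cluster set or by trapping the iterates in a ball by induction. We remove this step. Adding a multiple of $1/\varphi'$ to the desingularizing function $\varphi$ produces a Lyapunov function that decreases wherever the iterates are, and one telescoping sum then bounds their truncated distance to a cluster point. The same function gives the finite, linear and sublinear rates, for the values and the iterates together.
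\end{abstract}

\noindent\textbf{MSC2020 subject classifications.} 90C26, 90C30, 65K05.

\tableofcontents

\section{Introduction}\label{sec:intro}

We study the convex constrained Difference-of-Convex (DC) program
\begin{equation*}\label{prob:P}
\min\{f(x):=g(x)-h(x) : x\in\setC\}\tag{P}
\end{equation*}
in the setting of Niu \cite{niu}:

\medskip
\noindent
\fbox{\parbox{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}{
(\textbf{Assumption A})
\begin{itemize}
\item The functions $g,h:\R^n\to\R\cup\{+\infty\}$ are proper, lower semicontinuous and convex.
\item The set $\setC\subset\R^n$ is nonempty, closed and convex.
\item Problem \eqref{prob:P} attains a finite minimum. In particular, $\emptyset\ne\dom g\cap\setC\subset\dom h$.
\end{itemize}}}
\medskip

\noindent
Here $\infty-\infty=\infty$, and $\setC=\R^n$ gives the standard DC program. Writing $\chi_\setC$ for the indicator function of $\setC$, we treat both programs at once by setting
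\[
G:=g+\chi_\setC,\qquad \Phi:=G-h.
\]
DCA, due to Pham Dinh and developed with Le Thi (see \cite{pham}), is recalled in Algorithm~\ref{alg:DCA}.

\begin{algorithm}[ht]
\caption{DCA}\label{alg:DCA}
\begin{algorithmic}[1]
\Require $x^0\in\dom\partial h$
\For{$k=0,1,\ldots$}
\State Select $y^k\in\partial h(x^k)$;
\State Select $x^{k+1}\in\argmin\{G(x)-\langle y^k,x\rangle : x\in\R^n\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Convergence of the whole sequence $\{x^k\}$ was proved for subanalytic data by Le Thi--Huynh--Pham \cite{lethi}, using the {\L}ojasiewicz subgradient inequality of \cite{bdl}. The main result of \cite{niu} establishes it for standard and constrained programs under that inequality (Theorems 4.5 and 4.7 there) and under the more general Kurdyka--{\L}ojasiewicz (KL) property (Theorem 4.9). Rates follow in Theorems 4.12 and 4.13. These results belong to the KL theory of descent methods \cite{absil,ab,abs,bst,fgp}. The most concise account of that theory known to us is by Lewis--Tian \cite{lt}.

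\paragraph*{Motivations}
A KL convergence proof has two parts. One is a short estimate of a step, valid where the KL inequality holds. The other shows that the estimate applies to \emph{every} late step, so that it can be summed. This second part is usually done in one of two ways.
\begin{itemize}
\item \emph{Uniformization} \cite{ab,bst,lt,niu}. One shows that the cluster set is compact, that it attracts the iterates, and that the objective is constant on it. One then covers it by finitely many KL neighborhoods and merges their desingularizing functions.
\item \emph{Trapping} \cite{abs,fgp}. One fixes a cluster point and restarts the sequence at an index satisfying several smallness conditions. An induction then shows simultaneously that the iterates stay in a ball and that their path is short.
\end{itemize}
Our aim is to show that neither is needed once the Lyapunov function is suitably chosen.

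\paragraph*{Contributions}
\begin{itemize}
\item In \S\ref{sec:classical}, we prove the three classical facts about DCA that we use. Nothing there is new, and it makes the paper self-contained.
\item In \S\ref{sec:key}, we give the new argument. It compares the truncated distance $\min\{\varepsilon,\|x^k-x^\star\|\}$ to a cluster point $x^\star$ with a Lyapunov function that depends only on the objective value. The convergence theorem of \cite{niu} follows in \S\ref{sec:KL}, under weaker hypotheses. We compare the proof with earlier ones in \S\ref{sec:relation}.
\item In \S\ref{sec:rates}, we read all the rates from one explicit recursion for the same Lyapunov function.
\end{itemize}

\section{Classical Properties of DCA at a Cluster Point}\label{sec:classical}

As in the convergence theorems of \cite{niu}, \textbf{Assumption A holds throughout and the DCA sequences are assumed to be well-defined}. Thus
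\begin{equation}\label{eq:DCA}
y^k\in\partial h(x^k)\cap\partial G(x^{k+1}),\qquad\forall k\ge0.
\end{equation}
For $k\ge1$ we have $x^k\in\setC$, and $\Phi(x^k)=f(x^k)$ is finite. We write
\[
d_k:=\|x^{k+1}-x^k\|.
\]
Let $\rho_g,\rho_h\ge0$ be moduli of strong convexity\footnote{A convex function $F$ has modulus $\rho$ over $\setC$ if $F-\frac\rho2\|\cdot\|^2$ is convex on $\setC$. For $x,z\in\setC$, $y\in\partial F(x)$ and $t\in(0,1)$, we then have $t\langle y,z-x\rangle\le F(x+t(z-x))-F(x)\le t(F(z)-F(x))-\frac\rho2t(1-t)\|z-x\|^2$. Dividing by $t$ and letting $t\to0$ gives $F(z)-F(x)\ge\langle y,z-x\rangle+\frac\rho2\|z-x\|^2$, the form used in \cite{niu}. Here, as there, strong convexity enters only through the two inequalities \eqref{eq:two}.} of $g$ and $h$ over $\setC$.

\begin{definition}[Fr\'echet and limiting subdifferentials]
Let $\Phi(x)$ be finite. We write $v\in\partial^F\Phi(x)$ if $\Phi(z)\ge\Phi(x)+\langle v,z-x\rangle+o(\|z-x\|)$ as $z\to x$. We write $v\in\partial^L\Phi(x)$ if there are $z^j\to x$ and $v^j\to v$ with $\Phi(z^j)\to\Phi(x)$ and $v^j\in\partial^F\Phi(z^j)$. In particular, $\partial^F\Phi(x)\subset\partial^L\Phi(x)$.
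\end{definition}

\begin{lemma}\label{lem:classical}
Let $x^\star$ be a cluster point of $\{x^k\}$, and suppose that $D:=(\rho_g+\rho_h)/2>0$. Suppose also that, for some neighborhood $\setU$ of $x^\star$ and some $L>0$, the gradient $\nabla h$ exists and is $L$-Lipschitz on $\setU\cap\setC$. Then:
\begin{enumerate}
\item[(i)] \textbf{(Sufficient Descent)} $\Phi(x^k)-\Phi(x^{k+1})\ge Dd_k^2$ for all $k\ge1$, and $d_k\to0$.
\item[(ii)] \textbf{(Local Residual Bound)} There is $\varepsilon>0$ such that, for all large $k$ with $\|x^{k+1}-x^\star\|<\varepsilon$,
\[
y^k-y^{k+1}\in\partial^F\Phi(x^{k+1})\quad\text{and}\quad\|y^k-y^{k+1}\|\le Ld_k.
\]
\item[(iii)] \textbf{(Limit Value and Stationarity)} $\Phi(x^k)\to\Phi(x^\star)\in\R$ and $0\in\partial^L\Phi(x^\star)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:DCA} and strong convexity,
\begin{equation}\label{eq:two}
\begin{aligned}
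G(x^k)-G(x^{k+1})&\ge\langle y^k,x^k-x^{k+1}\rangle+\tfrac{\rho_g}{2}d_k^2,\\
h(x^{k+1})-h(x^k)&\ge\langle y^k,x^{k+1}-x^k\rangle+\tfrac{\rho_h}{2}d_k^2.
\end{aligned}
\end{equation}
Their sum is the descent inequality. As $\Phi$ is bounded below, $\Phi(x^k)$ has a finite limit and $d_k\to0$.

(ii) Choose $\varepsilon$ with $B(x^\star,2\varepsilon)\subset\setU$. If $k\ge1$, $d_k<\varepsilon$ and $\|x^{k+1}-x^\star\|<\varepsilon$, then $x^k,x^{k+1}\in\setU\cap\setC$. Hence $y^k=\nabla h(x^k)$ and $y^{k+1}=\nabla h(x^{k+1})$, which gives the norm bound. For the inclusion, subtract the first-order expansion of $h$ at $x^{k+1}$ from
\begin{equation}\label{eq:subgrad}
G(z)\ge G(x^{k+1})+\langle y^k,z-x^{k+1}\rangle,\qquad\forall z\in\R^n.
\end{equation}

(iii) Consider a subsequence along which $x^{k+1}\to x^\star\in\setC$. Along it, $x^k\to x^\star$ and so $y^k\to\nabla h(x^\star)$. Lower semicontinuity and \eqref{eq:subgrad} with $z=x^\star$ give $G(x^{k+1})\to G(x^\star)$. Since $h$ is continuous at $x^\star$, the finite limit found in (i) equals $\Phi(x^\star)$. The subgradients in (ii) tend to $0$ along the subsequence, so $0\in\partial^L\Phi(x^\star)$.
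\end{proof}

\section{A Local Convergence Framework for DCA}\label{sec:framework}

\subsection[Key Assumptions at One Cluster Point]{Key Assumptions at One Cluster Point of $\{x^k\}$}\label{sec:key}

The next theorem concerns an arbitrary sequence. Its regularity assumption constrains only the steps that end in a fixed ball, and the sequence is not assumed to remain in that ball.

\begin{theorem}\label{thm:key}
Let $\{x^k\}\subset\R^n$ have a cluster point $x^\star$, and let $d_k:=\|x^{k+1}-x^k\|$. Let $\varphi:(0,\eta)\to\R_+$ be concave and differentiable with $\varphi'>0$, and let $D,L,\varepsilon>0$. Suppose that numbers $r_k\in(0,\eta)$ satisfy, for all $k\ge N$:
\begin{itemize}
\item[] \Kone~\textbf{(Descent)} $r_k-r_{k+1}\ge Dd_k^2$;
\item[] \Ktwo~\textbf{(Local Regularity)} $L\varphi'(r_{k+1})\,d_k\ge1$ whenever $\|x^{k+1}-x^\star\|<\varepsilon$.
\end{itemize}
Then $x^k\to x^\star$ and $\sum_kd_k<\infty$. Moreover, the quantities
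\begin{equation}\label{eq:E}
\boxed{s_k:=\frac1{L\varphi'(r_k)},\qquad E_k:=\frac LD\,\varphi(r_k)+2s_k}
\end{equation}
satisfy, for all large $k$,
\begin{equation}\label{eq:tail}
\|x^k-x^\star\|\le E_k\qquad\text{and}\qquad E_k-E_{k+1}\ge s_k.
\end{equation}
\end{theorem}

\begin{proof}
Let $k\ge N$. The sequence $\{r_k\}$ is non-increasing, and the functions $\varphi$ and $1/\varphi'$ are non-decreasing. Hence $\{s_k\}$ and $\{E_k\}$ are non-increasing, and $E_k$ has a limit $E_\infty\ge0$. Concavity, \Kone\ and $(d_k-s_k)^2\ge0$ give
\begin{equation}\label{eq:square}
\frac LD\bigl(\varphi(r_k)-\varphi(r_{k+1})\bigr)\ge\frac LD\,\varphi'(r_k)(r_k-r_{k+1})\ge\frac{d_k^2}{s_k}\ge2d_k-s_k,
\end{equation}
so that $E_k-E_{k+1}\ge2d_k+s_k-2s_{k+1}$. Now $s_{k+1}\le s_k$ always, and \Ktwo\ says that $s_{k+1}\le d_k$ for a step ending in the ball. Therefore
\begin{equation}\label{eq:step}
E_k-E_{k+1}\ge\max\{d_k,s_k\}\qquad\text{whenever }\|x^{k+1}-x^\star\|<\varepsilon.
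\end{equation}
Set $u_k:=\min\{\varepsilon,\|x^k-x^\star\|\}$. Then
\begin{equation}\label{eq:trunc}
\boxed{u_k-u_{k+1}\le E_k-E_{k+1},\qquad\forall k\ge N.}
\end{equation}
Indeed, if $u_{k+1}<\varepsilon$, the left side is at most $d_k$ and \eqref{eq:step} applies. If $u_{k+1}=\varepsilon$, the left side is at most $0$.

Sum \eqref{eq:trunc} from $k$ to $m-1$, and let $m\to\infty$ along a subsequence with $x^m\to x^\star$. This gives
\[
u_k\le E_k-E_\infty.
\]
The right side tends to $0$, so $x^k\to x^\star$. Consequently, for all large $k$, we have $u_k=\|x^k-x^\star\|$ and \eqref{eq:step} applies. This yields \eqref{eq:tail} and $\sum_kd_k<\infty$.
\end{proof}

\paragraph*{Discussion}
\begin{itemize}
\item The proof uses neither compactness nor completeness, and it holds unchanged in any metric space.
\item The coefficient $1$ in front of $s_k$ in \eqref{eq:E} would suffice for convergence. The coefficient $2$ gives the second inequality in \eqref{eq:tail}, which we use for the rates.
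\end{itemize}

\subsection{Convergence of DCA under the KL Property}\label{sec:KL}

\begin{definition}[KL property; see \cite{kurdyka,bdl,abs}]\label{def:KL}
The function $\Phi$ has the \emph{KL property} at $x^\star\in\dom\Phi$ if there are $\eta\in(0,\infty]$, a neighborhood $\setV$ of $x^\star$, and a concave function $\varphi:[0,\eta)\to\R_+$, vanishing at $0$ and of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that
\begin{equation}\label{eq:KL}
\varphi'\bigl(\Phi(x)-\Phi(x^\star)\bigr)\,\|v\|\ge1
\end{equation}
whenever $x\in\setV$, $0<\Phi(x)-\Phi(x^\star)<\eta$ and $v\in\partial^L\Phi(x)$. It is a \emph{KL function} if it has this property at each point of $\dom\partial^L\Phi$.
\end{definition}

The {\L}ojasiewicz subgradient inequality at $x^\star$ states that $|\Phi(x)-\Phi(x^\star)|^\theta\le M\|v\|$ for $x$ near $x^\star$ and $v\in\partial^L\Phi(x)$, where $M>0$ and $\theta\in[0,1)$. It implies \eqref{eq:KL} with $\varphi(t)=Mt^{1-\theta}/(1-\theta)$, so it needs no separate treatment.

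\begin{theorem}[Global Convergence of DCA]\label{thm:main}
Let $\{x^k\}$ be a well-defined DCA sequence for \eqref{prob:P} under Assumption A, and let $x^\star$ be one of its cluster points. Suppose that:
\begin{itemize}
\item $\rho_g+\rho_h>0$;
\item $\nabla h$ exists and is Lipschitz on $\setU\cap\setC$, for some neighborhood $\setU$ of $x^\star$;
\item $\Phi$ is a KL function, or $\Phi$ has the KL property at $x^\star$.
\end{itemize}
Then $x^k\to x^\star$, $\sum_k\|x^{k+1}-x^k\|<\infty$, and $0\in\partial^L\Phi(x^\star)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:classical}, the gaps $r_k:=\Phi(x^k)-\Phi(x^\star)$, $k\ge1$, satisfy \Kone\ and decrease to $0$. Also $0\in\partial^L\Phi(x^\star)$, so $\Phi$ has the KL property at $x^\star$ under either form of the last hypothesis.

If some $r_k$ vanishes, then \Kone\ makes the sequence constant from that index on, and we are done. Otherwise $r_k\in(0,\eta)$ for large $k$. Reduce the radius in Lemma~\ref{lem:classical}(ii) so that $B(x^\star,\varepsilon)\subset\setV$. Then \eqref{eq:KL} with $x=x^{k+1}$ and $v=y^k-y^{k+1}$ gives \Ktwo\ for large $k$, and Theorem~\ref{thm:key} applies.
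\end{proof}

\paragraph*{Discussion}
\begin{itemize}
\item A bounded sequence has a cluster point, so Theorem~\ref{thm:main} contains Theorems 4.5, 4.7 and 4.9 of \cite{niu}. (Theorem 4.5 asks for smoothness of $h$ on a neighborhood of the trajectory. As in its proof, this neighborhood is understood to contain the cluster points.) Those theorems also assume that $\{x^k\}$ and $\{y^k\}$ are bounded and that $f$ is continuous on its domain. We need only one cluster point, with smoothness and the KL property near that point.

\item The variant with smooth $g$ and $\setC=\R^n$, discussed in \cite[\S4.2.2]{niu}, is also covered. Suppose that $\nabla g$, instead of $\nabla h$, is $L$-Lipschitz near $x^\star$, that $-y^k\in\partial^L(-h)(x^k)$, and that $\Phi$ has the KL property at $x^\star$. Lemma~\ref{lem:classical}(i) is unchanged. The convex function $h$ is finite, hence continuous, near $x^\star$, so $r_k\to0$. If $k$ is large and $x^{k+1}$ is near $x^\star$, then so is $x^k$, and
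\[
\nabla g(x^k)-\nabla g(x^{k+1})=\nabla g(x^k)-y^k\in\partial^L\Phi(x^k).
\]
When all gaps are positive, \eqref{eq:KL} gives $L\varphi'(r_k)d_k\ge1$. This implies \Ktwo, because $\varphi'(r_{k+1})\ge\varphi'(r_k)$.
\end{itemize}

\subsection{Relation to Earlier KL-Based Proofs}\label{sec:relation}

The three properties in Lemma~\ref{lem:classical} are the DCA form of the hypotheses of Attouch--Bolte--Svaiter \cite{abs}, who also showed that one cluster point is enough. The use of concavity and of a completed square in \eqref{eq:square} is classical as well \cite{ab,abs,lt}, and bounding a displacement by the decrease of a potential goes back to {\L}ojasiewicz's argument for gradient flows and is familiar from Caristi's theorem \cite{caristi}. What we have not found in earlier work is the Lyapunov function \eqref{eq:E} and its use with the truncated distance in \eqref{eq:trunc}.

\begin{enumerate}
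\item \textbf{The Lyapunov function.} The closest argument is that of Lewis--Tian \cite[Theorem 5.4]{lt}, which condenses \cite{abs}. In our notation, it proves $d_k\le\lambda_k-\lambda_{k+1}$ for
\[
\lambda_k:=\frac LD\,\varphi(r_k)+d_{k-1},
\]
provided that the KL inequality applies at $x^k$. Elsewhere $\lambda_k$ may increase, since \Kone\ allows a short step to be followed by a longer one. We replace the previous step $d_{k-1}$ by a multiple of $s_k$, the lower bound that the KL inequality would give for it. The result is a monotone function of $r_k$ alone, so it decreases at every step, inside or outside the ball.

\item \textbf{No uniformization and no trapping.} To pass to the local KL property, Lewis--Tian need a second theorem \cite[Theorem 6.5]{lt} and the uniformization argument of \cite{bst}. The proof in \cite{niu} takes the same route, and also makes the Lipschitz constant uniform. The proof in \cite{abs} uses the trapping induction instead. Here this whole stage is replaced by the observation that $u_k-u_{k+1}\le0\le E_k-E_{k+1}$ when $u_{k+1}=\varepsilon$. The step estimate is no longer than before, and no Cauchy criterion is needed.

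\item \textbf{Other potentials depending only on the value.} For explicit gradient methods, the residual is controlled at $x^k$ rather than at $x^{k+1}$, and a multiple of $\varphi(r_k)$ already bounds the steps \cite{absil}. For the backward Euler scheme and a power function $\varphi$, Merlet--Pierre \cite{mp} obtain such a potential by treating separately the steps that halve the gap. Formula \eqref{eq:E} needs no such distinction and works for every concave $\varphi$.
\end{enumerate}

\begin{remark}
Our proof bypasses the abstract criterion \cite[Theorem 4.1]{niu}, but that criterion can also be read from \eqref{eq:square}. It assumes, for \emph{all} large $k$, that $d_k>0$, that $r_k\in[0,\eta)$ satisfies \Kone\ (hence $r_k>0$), and that $\varphi'(r_k)(C_1d_k+C_2d_{k-1})\ge1$. With $L:=2\max\{C_1,C_2\}$ this gives $s_k\le(d_k+d_{k-1})/2$, and \eqref{eq:square} yields
\[
\tfrac34d_k\le\tfrac14d_{k-1}+\frac{\max\{C_1,C_2\}}{D}\bigl(\varphi(r_k)-\varphi(r_{k+1})\bigr).
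\]
This is the inequality asserted there, obtained by an equivalent computation. Summing it gives $\sum_kd_k<\infty$, and hence convergence.
\end{remark}

\subsection{Convergence Rates of DCA}\label{sec:rates}

The next theorem contains Theorems 4.12 and 4.13 of \cite{niu}.

\begin{theorem}[Rates for $\{f(x^k)\}$ and $\{\|x^k-x^\star\|\}$]\label{thm:rates}
In the setting of Theorem~\ref{thm:main}, suppose that the KL property at $x^\star$ holds with $\varphi(t)=Mt^{1-\theta}$, where $M>0$ and $\theta\in[0,1)$.
\begin{enumerate}
\item[(i)] If $\theta=0$, then $x^k=x^\star$ for all large $k$.
\item[(ii)] If $\theta\in(0,\frac12]$, then $f(x^k)-f(x^\star)=O(q^k)$ and $\|x^k-x^\star\|=O(q^k)$ for some $q\in(0,1)$.
\item[(iii)] If $\theta\in(\frac12,1)$, then $f(x^k)-f(x^\star)=O\bigl(k^{\frac1{1-2\theta}}\bigr)$ and $\|x^k-x^\star\|=O\bigl(k^{\frac{1-\theta}{1-2\theta}}\bigr)$.
\end{enumerate}
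\end{theorem}

\begin{proof}
We may assume that $r_k=f(x^k)-f(x^\star)>0$ for all $k\ge1$, since otherwise the sequence is eventually constant. Then \eqref{eq:tail} holds for large $k$, with
\[
s_k=\frac{r_k^\theta}{LM(1-\theta)},\qquad E_k=\frac{LM}{D}\,r_k^{1-\theta}+2s_k.
\]
If $\theta=0$, the positive sequence $\{E_k\}$ decreases by at least a fixed positive amount at each late step. This is impossible, which proves (i).

Let $\theta>0$, and put $\sigma:=\min\{\theta,1-\theta\}$ and $\gamma:=\theta/\sigma$. Since $r_k\to0$, the ratio $E_k/r_k^\sigma$ has a finite positive limit. So \eqref{eq:tail} gives, for some $c\in(0,1)$ and all large $k$,
\[
\|x^k-x^\star\|\le E_k,\qquad r_k=O\bigl(E_k^{1/\sigma}\bigr),\qquad\boxed{E_k-E_{k+1}\ge cE_k^\gamma.}
\]
$\rhd$ If $\theta\le\frac12$, then $\gamma=1$ and $E_{k+1}\le(1-c)E_k$. This proves (ii) with $q=1-c$.

\noindent
$\rhd$ If $\theta>\frac12$, then $\sigma=1-\theta$ and $\gamma>1$. The convexity of $t\mapsto t^{1-\gamma}$ gives
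\[
E_{k+1}^{1-\gamma}-E_k^{1-\gamma}\ge(\gamma-1)E_k^{-\gamma}(E_k-E_{k+1})\ge(\gamma-1)c.
\]
Summing, we obtain $E_k=O\bigl(k^{\frac1{1-\gamma}}\bigr)=O\bigl(k^{\frac{1-\theta}{1-2\theta}}\bigr)$, which proves (iii).
\end{proof}

\paragraph*{Discussion}
\begin{itemize}
\item The three regimes go back to Attouch--Bolte \cite{ab}, and a bound on the distance to the limit in terms of the gap appears in \cite[Theorem 3]{fgp}. The rates for the values are usually derived from the implicit recursion $r_k-r_{k+1}\ge c\,r_{k+1}^{2\theta}$. For $\theta>\frac12$, this is solved by a case distinction on the ratio $r_{k+1}/r_k$ (\cite[Theorem 4]{fgp}, \cite[Lemma A.1]{niu}) or by an induction \cite[\S3]{lt}. Our recursion has the index $k$ on its right side, so the standard tangent-line inequality is enough.
\item The Polyak--{\L}ojasiewicz condition $\frac12\|\nabla\Phi\|^2\ge\mu(\Phi-\Phi(x^\star))$, for $\Phi$ of class $C^1$ near $x^\star$, gives \eqref{eq:KL} with $\varphi(t)=\sqrt{2t/\mu}$. The linear convergence in \cite[\S4.5.1]{niu} is therefore the case $\theta=\frac12$ of Theorem~\ref{thm:rates}.
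\end{itemize}

\end{document}
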